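# Envy-Free Design for Contextual Experiments: The Asymptotic Price of Equity across Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive experiment gives each subgroup its own lottery over treatments, and one subgroup may prefer the lottery given to another. We determine how many more participants are needed to rule out such envy while identifying the best of $K$ treatments in each of $M$ subgroups. Costs are ratios of optimal expected sample sizes as the error level $\delta\to0$ on a fixed instance. Envy is measured with the true means and the expected allocation proportions.

For Gaussian outcomes with a common known variance and no allocation floors, the worst-case cost over all populations lies between $\frac14\log K-1$ and $\frac14\log K+2$. With $M$ subgroups it is of order $\min\{M,\log K\}$, whereas giving everyone the same lottery costs order $\min\{M,K\}$. We also find the order of the cost under a common floor and when subgroups can be compensated. For one-parameter exponential families, a single design is exactly envy-free at every $\delta$ and asymptotically optimal on every instance. In contrast, envy-freeness in every round with probability $1-\delta$ can cost order $K$ on Gaussian instances.

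## 1 Introduction

Clinical trials, policy pilots and online platforms increasingly look for the best treatment in each subgroup of a population. An efficient design concentrates each subgroup's participants on the treatments that are hardest to tell apart for that subgroup. Different subgroups therefore face different lotteries.

Gan et al. (2026) ask what equity across subgroups costs in this setting. They answer with *floors*: each treatment must receive a minimum share of each subgroup. A floor, however, never compares two subgroups. A design can meet all its floors while one subgroup would have better outcomes if it were treated as another. Gan et al. leave the welfare and preferences of participants to future work.

The classical requirement here is *envy-freeness*: no subgroup prefers another's lottery to its own. A common lottery meets it, but gives up most of the gain from adaptivity. It is not obvious that one can do better, since learning requires each subgroup to receive treatments that it would rather avoid.

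Our contributions are as follows. All costs are first order as $\delta\to0$.

1. **The Price of Envy-Freeness.** For Gaussian outcomes without floors, the worst-case cost over all populations is $\frac14\log K+O(1)$ (Theorem 2). This is our main result. The upper bound comes from one fixed menu of lotteries. Whatever a subgroup's means are, its favorite item on the menu is also a nearly optimal experiment for it.

2. **The Roles of Subgroups, Floors and Compensation.** Under a common floor, we give matching bounds up to universal constants for equal treatment, for envy-freeness and, in the Gaussian case, for envy-freeness after compensation (Theorem 3). Compensation reduces the cost to a constant when subgroup sizes are comparable, but not in general.

3. **Algorithm Design and Its Limit.** These costs are attained without knowing the instance, with fairness holding exactly in expectation at every $\delta$ (Theorems 1, 4 and 5). Requiring envy-freeness in every round with probability $1-\delta$ raises the Gaussian worst-case cost to at least order $K$ (Theorem 6).

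## 2 Related Work

**Adaptive experimental design.** Simchi-Levi, Wang and Xu (2024) introduced the weighted-PAC criterion, and Gan et al. (2026) added floors. Wei, Ma and Wang (2023) study two-arm estimation under a constraint that they call envy-freeness. It bounds differences between assignment probabilities and does not involve preferences.

**Best arm identification.** Garivier and Kaufmann (2016) solved the single-group problem. Russo and Vannella (2024) added floors, which are met only asymptotically when they depend on the unknown means. Zhu, Wu and Zheng (2026) constrain the selected policy rather than the experiment.

**Fairness.** Envy-freeness over lotteries has been studied in classification (Balcan et al. 2019) and in regret minimization for online fair division (Procaccia, Schiffer and Zhang 2024). The latter paper uses the round-by-round requirement of our Theorem 6. We know of no earlier bound on the cost of preference-based envy-freeness in best-treatment identification.

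**Borrowed tools.** Weights inversely proportional to rank come from Audibert, Bubeck and Munos (2010) and Abbasi-Yadkori et al. (2018). The square-root regularizer is that of Audibert and Bubeck (2009) and Zimmert and Seldin (2021). Randomized debiasing is due to McLeish (2011) and Rhee and Glynn (2015). Dughmi et al. (2017) use exact simulation for a similar purpose in mechanism design. Theorem 6 adapts the chaining idea of Joseph et al. (2016).

## 3 Envy-Free Experimental Design

### 3.1 Adaptive Experimental Design

Participants arrive with i.i.d. subgroup labels $x_t\in[M]$, whose probabilities $p_x>0$ are unknown. Before round $t$, the design uses its history and internal randomness to fix a *profile* $\pi(t)=(\pi_x(t))_x$ of lotteries over $K\ge2$ arms. It then draws $a_t\sim\pi_{x_t}(t)$ and observes an outcome with mean $\theta_{x_t,a_t}$.

Outcomes follow a regular one-parameter exponential family with open mean interval $\Theta$ and Kullback–Leibler divergence $d$. "Gaussian" means normal with a common known variance, scaled to one. An instance is $\nu=(p,\theta)$, where each row $\theta_x$ has a unique best arm $a_x^*$.

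The design stops at an almost surely finite time $\tau\ge1$ and selects arms $\hat a_x$. We write $N_{x,a}(t)$ and $N_x(t)$ for the sample counts, and $\ell=\log(1/\delta)$ for $\delta\in(0,1/2)$.

**Definition 1** (Simchi-Levi, Wang and Xu 2024). A design is *$\delta$-weighted-PAC* if $\sum_xp_x\mathbb P_\nu(\hat a_x\ne a_x^*)\le\delta$ on every instance.

For a mean vector $\mu$ with best arm $*$, the information in an allocation $n\in\mathbb R_+^K$ is
$$
I(\mu,n)=\min_{a\ne *}\ \inf_{\lambda\le\lambda'}\big[n_*d(\mu_*,\lambda)+n_ad(\mu_a,\lambda')\big].\tag{1}
$$
This equals the infimum of $\sum_an_ad(\mu_a,\mu'_a)$ over vectors $\mu'$ with a different best arm. The inner infimum is attained at some $\lambda=\lambda'\in[\mu_a,\mu_*]$ (Garivier and Kaufmann 2016, Lemma 3).

Hence $I$ is jointly continuous. In $n$ it is nondecreasing, homogeneous and concave, and so superadditive. It is positive when every $n_a>0$. We set $I=0$ if $\mu\notin\Theta^K$ or $\mu$ has no unique maximum.

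### 3.2 Fairness across Subgroups

Fix floors $q_{x,a}\ge0$ with $\sum_a\max_xq_{x,a}<1$, and let $\mathcal P$ be the set of profiles that meet them. Fix a profile $u$ that gives every subgroup the same lottery and has $\zeta:=\min_{x,a}(u_{x,a}-q_{x,a})>0$. We compare four nested sets of profiles $w\in\mathcal P$.

| Rule | Constraint |
|---|---|
| Parity, $W_{\rm par}$ | $w_x=w_y$ for all $x,y$ |
| Envy-freeness, $W_{\rm EF}(\theta)$ | $\langle w_x-w_y,\theta_x\rangle\ge0$ for all $x,y$ |
| Compensability, $W_{\rm com}(\theta)$ | $\sum_x\langle w_x-w_{\sigma(x)},\theta_x\rangle\ge0$ for all permutations $\sigma$ |
| Floors only, $W_0$ | none |

A profile is compensable exactly when some payments to the subgroups, which may depend on $\theta$, remove all envy (Rochet 1987; Halpern and Shah 2019).

More generally, a *fairness rule* is a set $W(\theta)=\{w\in\mathcal P:g_j(\theta,w)\ge0\text{ for all }j\}$ given by finitely many functions. Each $g_j$ is affine in $w$, is $1$-Lipschitz in $\theta\in\mathbb R^{M\times K}$ for the maximum norm, and satisfies $g_j(\theta,u)\ge0$ for all $\theta$. After rescaling, all four examples have this form.

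**Definition 2.** A design is *$W$-fair* if, on every instance, $\mathbb E_\nu\tau<\infty$ and
$$
\bar w:=\big(\mathbb E_\nu N_{x,a}(\tau)/\mathbb E_\nu N_x(\tau)\big)_{x,a}\in W(\theta).
$$

For $W_0$, this is the fairness constraint of Gan et al. We will show that the optimal sample size is asymptotic to $C_W(\nu)\,\ell$, where
$$
\frac1{C_W(\nu)}=\max_{w\in W(\theta)}\ \min_x\ p_xI(\theta_x,w_x).\tag{2}
$$
The *price* of the rule $W$ is therefore $C_W(\nu)/C_0(\nu)$.

## 4 The Debiased Fair Design Algorithm

A plug-in solution of (2) is only approximately fair. The algorithm removes its bias with a randomized correction.

### 4.1 Sampling Rule

Put $n_k=2^k\lceil\sqrt\ell\,\rceil$ and $\varepsilon_k=n_k^{-1/3}$ for $k\ge0$. Independently of everything else, draw an integer $G\ge0$ with $\mathbb P(G\ge k)=4^{-k}$.

1. **Pilot.** Use $u$ until every pair $(x,a)$ has $n_G$ observations. For $k\le G$, let $\hat\theta^k$ contain the means of the first $n_k$ observations of each pair. Let $\hat p$ contain the frequencies of the first $n_0$ labels. Define
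$$W^k=\{w\in\mathcal P:g_j(\hat\theta^k,w)\ge-\varepsilon_k\text{ for all }j\}.$$

2. **Optimization.** Let $w^0$ be the least-norm maximizer of $\min_x\hat p_xI(\hat\theta_x^0,w_x)$ over $W^0$, and let $\hat\Gamma$ be the maximum. Set $n=\lceil\ell/\max\{\hat\Gamma,1/\ell\}\rceil$.

3. **Correction.** For $1\le k\le G$, let $w^k$ be the Euclidean projection of $w^{k-1}$ onto $W^k$. Set
$$Z=w^0+\sum_{k=1}^G4^k(w^k-w^{k-1}).$$

4. **Main phase.** Let $m\ge n$ be the least integer for which $v=u+\frac nm(Z-u)$ lies in $\mathcal P$. Use $v$ for $m$ rounds.

5. **Final phase.** Use $u$ until the stopping rule is met.

### 4.2 Stopping Rule

Let $\beta(t)>0$ solve $4(1+\beta)e^{-\beta}=\delta/(Kt^3)$, and let $\hat\theta(t)$ be the current empirical means. Stop at the first round of the final phase at which
$$
I\big(\hat\theta_x(t),(N_{x,a}(t))_a\big)\ge\beta(t)\qquad\text{for all }x.
$$

### 4.3 Selection Rule

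Select $\hat a_x=\arg\max_a\hat\theta_{x,a}(\tau)$.

## 5 Theoretical Analysis

We first give the lower bound and evaluate the price of fairness. We then show that the algorithm attains the bound. Proofs are in the Appendix.

### 5.1 Sample Complexity Lower Bound

**Theorem 1 (Instance-dependent lower bound).** Every $W$-fair $\delta$-weighted-PAC design satisfies
$$
\mathbb E_\nu\tau\ge C_W(\nu)\log\frac{\min_xp_x}{4\delta}.
$$

**Remark 1.** In the notation of Gan et al., $1/C_0=\min_xp_xT_q^*(\nu_x)$. Their Theorem 4 claims the rate $\sum_xp_xT_q^*(\nu_x)$, which is strictly larger when $M\ge2$. By Theorem 1, no valid design attains that rate. The correct floors-only benchmark is $C_0$.

### 5.2 The Price of Fairness

In this subsection all floors equal $q\in[0,1/K)$. Let $\Pi_W(K,M,q,R)$ be the supremum of $C_W/C_0$ over instances with $\max_xp_x/\min_xp_x\le R$.

**Theorem 2 (Price of envy-freeness).** For Gaussian outcomes, $q=0$, and all $K\ge2$ and $R\ge1$,
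$$
\frac14\log K-1\ \le\ \sup_M\Pi_{\rm EF}(K,M,0,R)\ \le\ \frac14\log K+2.
$$

**Remark 2.** The menu is explicit. Take the convex hull of all permutations of
$$(1,\ 1,\ \sqrt2-1,\ \sqrt3-\sqrt2,\ \dots).$$
Up to normalization, the menu consists of the lotteries that dominate the coordinatewise square of a point in this hull. With eleven Gaussian arms and no floors, envy-freeness costs at most a factor $2.6$ on every population, whereas the worst-case cost of parity is at least $5$.

Floors reduce the number of arms among which the design can usefully discriminate. Define
$$
K_q=\min\{K,\lceil(1-Kq)/q\rceil\},\qquad K_0=K.
$$

**Theorem 3 (Dependence on all parameters).** The following hold up to universal constant factors, for all $K\ge2$, $M\ge1$, $q\in[0,1/K)$ and $R\ge1$.

- (a) For every outcome family, $\Pi_{\rm par}\asymp\min\{M,K_q\}$.
- (b) For every outcome family, $\Pi_{\rm EF}\asymp\min\{M,\log(2K_q)\}$. Moreover, $\sup_K\Pi_{\rm EF}(K,M,0,R)=M$ exactly.
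- (c) For Gaussian outcomes, $\Pi_{\rm com}\asymp\min\{M,\log(2K_q),\log(2R)\}$.

**Remark 3.** Without payments, the logarithmic cost already arises with subgroups of equal size. With payments, in the Gaussian case, it arises only when the subgroup sizes span many scales.

### 5.3 Fairness Guarantees

**Theorem 4 (Exact fairness and reliability).** For every outcome family, fairness rule $W$ and $\delta\in(0,1/2)$, the algorithm is $W$-fair. Its lotteries meet the floors in every round. It also satisfies $\mathbb P_\nu(\hat a_x\ne a_x^*)\le\delta$ for each $x$, and so is $\delta$-weighted-PAC.

### 5.4 Sample Complexity Guarantees

**Theorem 5 (Asymptotic optimality).** On every instance, the algorithm satisfies $\mathbb E_\nu\tau/\ell\to C_W(\nu)$ as $\delta\to0$. In addition, $\max_{t\le\tau}\operatorname{dist}(\pi(t),W(\theta))\to0$ in probability.

Thus the prices in Section 5.2 are limiting ratios of optimal sample sizes, with no further first-order cost for learning the preferences.

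### 5.5 Fairness in Every Round

Theorem 5 allows a vanishing amount of envy in individual rounds. Excluding it with confidence $1-\delta$ is much more expensive.

**Theorem 6 (Round-by-round envy-freeness).** Let outcomes be Gaussian, $q=0$ and $K\ge3$. There is an instance $\nu$ with at most $K^{5/2}$ equally sized subgroups that has the following property. Consider any $\delta$-weighted-PAC designs such that, on every instance, with probability at least $1-\delta$ all the profiles $\pi(1),\dots,\pi(\tau)$ are envy-free. Then
$$
\liminf_{\delta\to0}\frac{\mathbb E_\nu\tau}{\ell}\ge\frac{K-2}{48}\,C_0(\nu).
$$

The uniform lottery already retains a $1/K$ fraction of the optimal information. Under this stronger requirement, adaptivity improves the worst case by at most a constant factor.

## 6 Conclusion

For Gaussian experiments without floors, envy-freeness in expected proportions has worst-case asymptotic cost $\frac14\log K+O(1)$. Equal treatment and round-by-round envy-freeness can each cost order $K$.

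Our efficiency results fix the instance and let $\delta\to0$. The correction step relies on rare long runs, and we bound the mean of $\tau$ but not its higher moments. The sharp constant for other outcome families, for positive floors and under compensation remains open.

## Appendix

### A. Proof of Theorem 1

Wald's identity gives $\mathbb E_\nu N_x(\tau)=p_x\mathbb E_\nu\tau$. Replace the row $\theta_x$ by a vector $\mu'$ with a different best arm, and call the new instance $\nu'$. For $E=\{\hat a_x=a_x^*(\nu)\}$, Definition 1 gives
$$\mathbb P_\nu(E^c)+\mathbb P_{\nu'}(E)\le2\delta/p_x.$$
The Bretagnolle–Huber inequality bounds the left side below by $\frac12e^{-\mathrm{KL}}$. Here the divergence between the stopped histories is $\mathrm{KL}=\sum_a\mathbb E_\nu N_{x,a}(\tau)\,d(\theta_{x,a},\mu'_a)$. Taking the infimum over $\mu'$ yields
$$
\mathbb E_\nu\tau\cdot p_xI(\theta_x,\bar w_x)\ge\log(p_x/4\delta)\qquad\text{for all }x.
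$$
Since $\bar w\in W(\theta)$, some $x$ has $p_xI(\theta_x,\bar w_x)\le1/C_W$. ∎

### B. Proof of Theorem 2

For a Gaussian vector $\mu$, write $\Delta_a=\mu_*-\mu_a$, $\Delta_{\min}=\min_{a\ne*}\Delta_a$ and $H=\sum_{a\ne*}\Delta_a^{-2}$. Let $I^*$ be the maximum of $I(\mu,\cdot)$ over all lotteries. A subgroup prefers lotteries with smaller regret $\langle w,\Delta\rangle$. Formula (1) becomes
$$I(\mu,w)=\min_{a\ne*}\frac{\Delta_a^2}{2(1/w_*+1/w_a)}.$$
We use two standard consequences:
$$
I(\mu,w)\ge c\ \Longrightarrow\ w_*\ge2c/\Delta_{\min}^2\ \text{ and }\ w_a\ge2c/\Delta_a^2\quad(a\ne*),\tag{3}
$$
$$
2(H+\Delta_{\min}^{-2})\le1/I^*\le2(\sqrt H+\Delta_{\min}^{-1})^2.\tag{4}
$$
The left side of (4) follows by summing (3). For the right side, let $s=\sqrt H+\Delta_{\min}^{-1}$. The allocation $n_*=s/\Delta_{\min}$, $n_a=s/(\sqrt H\Delta_a^2)$ has total mass $s^2$ and information at least $1/2$.

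**Upper bound.** Let $z_0=1$ and $z_k=\sqrt k-\sqrt{k-1}$ for $1\le k<K$. This sequence is nonincreasing. For $k\ge2$, Jensen's inequality gives $z_k^2\le\int_{k-1}^k\frac{ds}{4s}$. Hence
$$
A:=\sum_kz_k^2\le2+\tfrac14\log K.
$$
Let $V$ be the convex hull of the permutations of $z$. By convexity, $\sum_av_a^2\le A$ on $V$.

Each subgroup picks a point $v\in V$ that minimizes $\sum_a\Delta_av_a^2$. It receives mass $v_a^2/A$ on each arm $a$, and all remaining mass on its best arm. Its regret is $\sum_a\Delta_av_a^2/A$. Under the lottery of a subgroup that picked $v'$, its regret would be at least $\sum_a\Delta_a(v'_a)^2/A$, which is no smaller. The profile is therefore envy-free.

It remains to bound the information. Let $V'$ be the convex hull of the arrangements of $(z_1,\dots,z_{K-1})$ on the suboptimal arms. In any permutation of $z$, swapping $z_0$ onto the best arm increases no other coordinate. So every point of $V$ dominates a point of $V'$ on the suboptimal arms. We may therefore take a minimizer with $v_*=1$ whose other coordinates minimize $\sum_a\Delta_av_a^2$ over $V'$.

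Let $\eta=\min_{a\ne*}\Delta_av_a$, and let $S$ be the set of suboptimal arms attaining this minimum. By first-order optimality, $v$ minimizes the linear function $v'\mapsto\sum_a(\Delta_av_a)v'_a$ on $V'$. Every vertex that minimizes this function places its $|S|$ largest entries on $S$. As $v$ is a convex combination of such vertices,
$$
\sqrt{|S|}=\sum_{a\in S}v_a=\eta\sum_{a\in S}\Delta_a^{-1}\le\eta\sqrt{|S|H}.
$$
Thus $v_a^2\ge1/(H\Delta_a^2)$ for every $a\ne*$. Together with $v_*=1$ and (4), this gives
$$
I(\mu,w)\ge\frac1{2A(H+\Delta_{\min}^{-2})}\ge\frac{I^*}{A}.
$$
This holds for every subgroup, so $C_{\rm EF}\le AC_0$.

**Lower bound.** Let $\Pi=\sup_M\Pi_{\rm EF}(K,M,0,1)$, which is finite. Label the arms $0,\dots,K-1$. Consider subgroups with best arm $0$ and gaps $\Delta\in(0,\infty)^{K-1}$.

*Step 1: one menu for all gap vectors.* Take finitely many gap vectors. Rescale them to have equal $I^*$, and give them equal population shares. By the definition of $\Pi$, some envy-free profile gives each of them information at least $I^*/\Pi$. Undoing the rescaling preserves both properties. By (3) and (4), each lottery satisfies
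$$
w_a\ge\frac{\Delta_a^{-2}}{\Pi\,(\sqrt H+\Delta_{\min}^{-1})^2}\qquad(a\ge1).\tag{5}
$$
Envy-freeness and (5) are closed conditions, each involving at most two lotteries. By Tychonoff's theorem, one map $\Delta\mapsto w(\Delta)$ satisfies all of them. Let $Q_{K-1}$ be the closure of its range.

*Step 2: removing arms one at a time.* For $k=K-1,\dots,1$, define
$$
\alpha_k=\min_{w\in Q_k}w_k,\qquad Q_{k-1}=\{w\in Q_k:w_k=\alpha_k\}.
$$
These sets are nonempty and compact. Any point of $Q_0$ shows that $\sum_k\alpha_k\le1$. For $\Delta\in(0,\infty)^k$, put
$$r_k(\Delta)=\min_{w\in Q_k}\sum_{a=1}^kw_a\Delta_a.$$

We claim that some minimizer satisfies (5) for $a\le k$, with $H$ and $\Delta_{\min}$ computed from these $k$ gaps. For $k=K-1$, this is Step 1.

To pass from $k$ to $k-1\ge1$, fix $\Delta\in(0,\infty)^{k-1}$ and take such a minimizer $w^D$ for the gaps $(\Delta,D)$. Comparison with the points of $Q_{k-1}$ gives
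$$
\sum_{a=1}^{k-1}w^D_a\Delta_a+D(w_k^D-\alpha_k)\le r_{k-1}(\Delta).
$$
Both terms on the left are nonnegative. So every limit point of $w^D$ as $D\to\infty$ lies in $Q_{k-1}$, attains $r_{k-1}(\Delta)$ and inherits (5). This proves the claim.

*Step 3: telescoping.* Let $\rho_k=r_k(1,\dots,1)\ge0$ and $\rho_0=0$. The function $\varphi(D)=r_k(1,\dots,1,D)$ is concave, and the coordinate $w_k$ of any minimizer is a supergradient. By the claim,
$$\varphi'(D)\ge\frac{D^{-2}}{\Pi(1+\sqrt k)^2}\quad\text{for almost every }D\in[1,2].$$
Also $\varphi(1)=\rho_k$, and restricting the minimum to $Q_{k-1}$ gives $\varphi(2)\le\rho_{k-1}+2\alpha_k$. Therefore
$$
\frac1{2\Pi(1+\sqrt k)^2}\le\rho_{k-1}-\rho_k+2\alpha_k.
$$
The right sides sum to at most $2$. It follows that
$$
\Pi\ge\frac14\sum_{k=1}^{K-1}\frac1{(1+\sqrt k)^2}\ge\frac14\int_1^K\frac{ds}{(1+\sqrt s)^2}\ge\frac14\log K-\frac{\log2}2-\frac14.
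$$
This exceeds $\frac14\log K-1$. ∎

### C. Proof of Theorem 3

Let $F=1-Kq$ be the mass left after the floors. From the definition of $K_q$,
$$KF\le K_q\qquad\text{and}\qquad(K_q-1)q\le F.$$
Let $w_x^*$ maximize $I(\theta_x,\cdot)$ subject to the floors. Since the four rules are nested, $1\le\Pi_{\rm com}\le\Pi_{\rm EF}\le\Pi_{\rm par}$.

**Upper bound for parity.** The common lottery $\frac1M\sum_yw_y^*$ dominates $w_x^*/M$, so $\Pi_{\rm par}\le M$. Also $w^*_{x,a}\le q+F\le(1+K_q)/K$, so the uniform lottery gives $\Pi_{\rm par}\le1+K_q$.

**Upper bound for envy-freeness.** Rank a subgroup's arms $0,\dots,K-1$ by decreasing mean. The term for arm $a$ in (1) equals
$$\inf_{\lambda\le\mu_*}\big[n_*d(\mu_*,\lambda)+n_ad(\mu_a,\max\{\lambda,\mu_a\})\big].$$
It is nondecreasing in $n_a$ and nonincreasing in $\mu_a$. So exchanging the weights of two suboptimal arms, to give the better arm the larger weight, does not reduce $I$.

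We may thus assume $w_1^*\ge\dots\ge w^*_{K-1}$. Then $w_k^*\le q+F/\max\{k,1\}$ for all $k$. In particular, $w_k^*\le2q$ for $k\ge K_q$.

Let $h=1+\sum_{k=1}^{K_q-1}1/k$, and give the arm of rank $k$ the mass
$$
y_k=q+\frac{F\,\mathbf 1\{k<K_q\}}{h\max\{k,1\}}.
$$
Every subgroup receives its favorite permutation of $y$, so the profile is envy-free. Since $y\ge w^*/\max\{2,h\}$, we get $\Pi_{\rm EF}\le2+\log K_q$.

**Upper bound with compensation.** For $\gamma>0$, let $w_x^\gamma$ maximize
$$\langle w,\theta_x\rangle+2\gamma\sum_a\sqrt{w_a}$$
over lotteries that meet the floors. Comparing $w_x^\gamma$ with $w^\gamma_{\sigma(x)}$ and summing over $x$ shows that $w^\gamma\in W_{\rm com}$. The optimality conditions give
$$
w^\gamma_{x,a}=\max\{q,\gamma^2/(\Delta_a+\lambda)^2\},
$$
where $\lambda>0$ is the unique value that makes the total mass one.

Put $s=p_xC_0$, so that $I(\theta_x,w_x^*)\ge1/s$. Suppose $1/s\le\gamma^2\le2/s$. By (3), the displayed expression at $\lambda=\Delta_{\min}$ is at most $w^*_{x,a}$ for every $a$. Hence the true $\lambda$ is at most $\Delta_{\min}$. The best arm then has mass at least $\gamma^2/\Delta_{\min}^2$, and each other arm has mass at least $\gamma^2/(4\Delta_a^2)$. Consequently,
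$$I(\theta_x,w_x^\gamma)\ge\gamma^2/10\ge1/(10s).$$

Average the profiles $w^{\gamma_j}$, where $\gamma_j^2=2^{1-j}/(C_0\min_xp_x)$ and $0\le j\le\lceil\log_2R\rceil$. Every subgroup has a suitable $j$, and $W_{\rm com}$ is convex. So $\Pi_{\rm com}\le10(1+\lceil\log_2R\rceil)$.

**Reduction of the lower bounds to Gaussian outcomes.** The map $\theta\mapsto\mu_0+\epsilon\theta$, with $\mu_0\in\Theta$ and $\epsilon>0$, leaves all four rules unchanged. As $\mu,\lambda\to\mu_0$,
$$d(\mu,\lambda)=(1+o(1))(\mu-\lambda)^2/(2\sigma_0^2),$$
where $\sigma_0^2$ is the variance at $\mu_0$. So every Gaussian price is a limit of prices in the given family.

**Lower bound for parity.** Let $L=\min\{M,\lfloor K_q/2\rfloor\}$ and assume $L\ge1$. Choose $L$ disjoint pairs of arms. Subgroup $i\le L$ has means $0$ and $-1$ on pair $i$, and $-D$ elsewhere. Further subgroups copy subgroup $1$, and all sizes are equal.

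As $D\to\infty$, each subgroup's optimal information tends to $(2q+F)/8$. A common lottery gives some pair mass at most $2q+F/L$, and so gives its subgroup information at most $(2q+F/L)/8$. Since $2Lq\le F+q$,
$$\Pi_{\rm par}\ge\frac{L(2q+F)}{2Lq+F}\ge\frac L2.$$
When $q=0$, the middle expression equals $L$.

**Lower bounds for envy-freeness and compensation.** Fix integers $b\ge2$ and $1\le L\le M$ with $1+\sum_{k=1}^Lb^{3k}\le K_q$. Take a common best arm with mean zero, and disjoint blocks $B_1,\dots,B_L$ of other arms with $|B_k|=b^{3k}$. Subgroup $i\le L$ has gap
$$
\Delta^i=b^{2k}+b^{i+k}\mathbf 1\{k\le i\}\quad\text{on }B_k.
$$
All remaining arms have one gap, common to all subgroups and larger than those above. Choose it so large that these arms contribute at most $\sum_{k>L}b^{-k}$ to $H$. Let $p_i=b^{-i}/\kappa$, where $\kappa$ normalizes the population. Further subgroups copy subgroup $1$, including its size.

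For subgroup $i$, block $i$ contributes $b^{-i}/4$ to $H$, and block $k\ne i$ contributes at most $b^{-i-|k-i|}$. Also $\Delta_{\min}^{-2}\le H/b^3$. By (4),
$$
\frac1{I^*}\le\frac{c_b\,b^{-i}}2,\qquad c_b:=(1+b^{-3/2})^2\Big(1+\frac8{b-1}\Big).
$$
Spending the free mass $F$ on the unconstrained optimum shows that $C_0\le\kappa c_b/(2F)$.

Let $w\in W_{\rm com}$ attain $C_{\rm com}$. By (3), $w_i(B_i)\ge\kappa/(2C_{\rm com})$. For $i\ge2$, the transposition of subgroups $1$ and $i$ gives
$$\langle w_i,\Delta^i-\Delta^1\rangle\le\langle w_1,\Delta^i-\Delta^1\rangle.$$
The vector $\Delta^i-\Delta^1$ equals $b^{2i}$ on $B_i$, lies in $[0,b^{i+k}]$ on $B_k$ for $k<i$, and vanishes elsewhere. Hence
$$
w_i(B_i)\le\sum_{k\le i}b^{k-i}w_1(B_k),
$$
which also holds for $i=1$. Summing over $i$,
$$
\frac{L\kappa}{2C_{\rm com}}\le\frac b{b-1}\sum_kw_1(B_k)\le\frac b{b-1}\big(F+(K_q-1)q\big).
$$
The last bracket is at most $2F$, and equals $F$ when $q=0$. Therefore
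$$
\frac{C_{\rm com}}{C_0}\ge\frac{L(1-1/b)}{2c_b},\tag{6}
$$
and the factor $2$ can be dropped when $q=0$.

For $b=2$, the bound (6) is at least $L/66$, and the size ratio is $2^{L-1}$. Part (c) follows by taking
$$L=\min\{M,\ \lfloor\log_8(K_q/2)\rfloor,\ 1+\lfloor\log_2R\rfloor\},$$
and using the trivial bound $1$ if this number is not positive.

For (b), note that $C_{\rm EF}\ge C_{\rm com}$. Multiply each row $\theta_x$ by $\sqrt{Mp_x}$ and replace $p$ by the uniform distribution. This changes neither $W_{\rm EF}$ nor any of the functions $p_xI(\theta_x,\cdot)$. So (6) bounds $\Pi_{\rm EF}$ already for $R=1$, and we may take $L=\min\{M,\lfloor\log_8(K_q/2)\rfloor\}$.

Finally, take $q=0$ and $L=M$, and let $b\to\infty$ with $K$ large enough. Since $c_b\to1$, we get $\sup_K\Pi_{\rm EF}=M$. ∎

### D. Proof of Theorem 4

Constants may depend on $\nu$, $W$ and $u$, but not on $\delta$. Realize the outcomes of each pair $(x,a)$ as successive entries of an infinite i.i.d. list. Then $\hat\theta^k$ and $w^k$ are defined for every $k$. Together with $n$, they are independent of $G$.

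**Reliability.** Let $\hat\mu_s$ be the mean of the first $s$ entries of a list with mean $\mu$. Set $d(\hat\mu_s,\mu)=0$ if $\hat\mu_s\notin\Theta$. Chernoff's bound gives $\mathbb P(s\,d(\hat\mu_s,\mu)\ge y)\le2e^{-y}$. This variable is therefore stochastically dominated by $\log2$ plus a standard exponential. A sum of two independent such variables reaches $y$ with probability at most $4(1+y)e^{-y}$.

Suppose $\hat a_x=a\ne a_x^*$, and let $s,s'$ be the final counts of these two arms. Choosing $\lambda=\theta_{x,a}$ and $\lambda'=\theta_{x,a_x^*}$ in (1) shows that the corresponding sum is at least $\beta(\tau)\ge\beta(s+s')$. A union bound gives
$$
\mathbb P(\hat a_x\ne a_x^*)\le(K-1)\sum_{s,s'\ge1}\frac{\delta}{K(s+s')^3}\le\delta.
$$

**Convergence of the projections.** Hoffman's (1952) bound for the nonempty polytope $W(\theta)$ provides a finite $h$ with
$$
\operatorname{dist}(w,W(\theta))\le h\max_j\big(-g_j(\theta,w)\big)_+\qquad\text{for all }w\in\mathcal P.
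$$
Let $E_k=\{\|\hat\theta^k-\theta\|_\infty\le\varepsilon_k\}$. Chernoff's bound gives $\mathbb P(E_k^c)=O(\exp(-cn_k^{1/3}))$. On $E_k$, the Lipschitz condition implies
$$
W(\theta)\subseteq W^k,\qquad\operatorname{dist}(w,W(\theta))\le2h\varepsilon_k\ \text{ for all }w\in W^k.\tag{7}
$$
On $E_{k-1}\cap E_k$, therefore,
$$\|w^k-w^{k-1}\|\le\operatorname{dist}(w^{k-1},W(\theta))\le2h\varepsilon_{k-1}.$$
Elsewhere, the increment is at most the diameter of $\mathcal P$. By Minkowski's inequality, $Y=\sum_{k\ge1}\|w^k-w^{k-1}\|$ satisfies $\|Y\|_{L^2}=O(\ell^{-1/6})$.

So $w^k$ converges almost surely to a limit $w^\infty$. By (7) and the Borel–Cantelli lemma, $w^\infty\in W(\theta)$. Since $n\le\ell^2+1$ and $G$ is independent, Fubini's theorem gives
$$
\mathbb E[nZ]=\mathbb E[nw^\infty],\qquad\mathbb E\|Z-w^0\|\le\mathbb EY,\qquad\mathbb E[n\|Z-w^0\|]\le\mathbb E[nY].\tag{8}
$$

**Lengths of the phases.** Let $T_1$ and $T_3$ be the lengths of the pilot and the final phase. Since $\mathbb E2^G=3/2$,
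$$\mathbb ET_1\le\sum_{x,a}\frac{\mathbb En_G}{p_xu_{x,a}}=O(\sqrt\ell).$$

The rows of $Z$ sum to one, and
$$m(v_{x,a}-q_{x,a})\ge(m-n)\zeta-n\|Z-w^0\|.$$
So $m$ is well defined and satisfies
$$
n\le m\le n+n\|Z-w^0\|/\zeta+1.\tag{9}
$$

Choose $r>0$ so that $I(\mu,\mathbf 1)$ is bounded away from zero whenever $\|\mu-\theta_x\|_\infty\le r$ for some $x$. Let $S$ be the last sample size at which the running mean of some list is more than $r$ from its expectation.

Continue the final phase indefinitely. Let $S'$ be the last $j$ at which some pair has received fewer than $jp_xu_{x,a}/2$ of its first $j$ rounds. Take each of these last times to be zero if there is none. Both have exponential tails, uniformly in $\delta$.

Once $j$ exceeds a constant multiple of $S+S'$, every stopping statistic is at least $cj$ for a constant $c>0$. Also $\beta(t)\le2\ell+6\log t+O(1)$. Therefore
$$
T_3=O\big(\ell+S+S'+\log(T_1+m)\big).\tag{10}
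$$
Together, (8), (9) and (10) show that $\mathbb E\tau<\infty$.

**Exact fairness.** The profiles used satisfy $\sum_{t\le\tau}\pi(t)=\tau u+n(Z-u)$. Both $\pi(t)$ and $\{t\le\tau\}$ are determined before round $t$. Hence $\mathbb EN_{x,a}(\tau)=p_x\mathbb E\sum_{t\le\tau}\pi_{x,a}(t)$, and (8) gives
$$
\bar w=\Big(1-\frac{\mathbb En}{\mathbb E\tau}\Big)u+\frac{\mathbb En}{\mathbb E\tau}\cdot\frac{\mathbb E[nw^\infty]}{\mathbb En}.
$$
Since $n\le\tau$ and $W(\theta)$ is closed and convex, $\bar w\in W(\theta)$. The floors hold in every round because $u,v\in\mathcal P$. ∎

### E. Proof of Theorem 5

Write $C=C_W(\nu)$ and fix a small $\gamma>0$. Combine (7) for $k=0$, the concentration of $\hat p$ and the uniform continuity of $I$ near $\theta$. For small $\delta$, both $\hat\Gamma$ and $\min_xp_xI(\theta_x,w_x^0)$ lie within $\gamma$ of $1/C$, except with probability $O(\exp(-c\ell^{1/6}))$.

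Since $n\le\ell^2+1$ always, $n/\ell\to C$ in $L^2$. Then $\mathbb E[nY]=O(\ell^{5/6})$ by Cauchy–Schwarz. So (8) and (9) give $m/\ell\to C$ in $L^1$ and $v-w^0\to0$ in probability. With (7), this proves the second assertion, since only $u$ and $v$ are ever used.

It remains to show that $\mathbb ET_3=o(\ell)$. Consider the time $t$ reached after $\lceil\gamma\ell\rceil$ rounds of the indefinitely continued final phase. By the law of large numbers, $\hat\theta(t)\to\theta$ in probability and
$$
N_{x,a}(t)/\ell\ge Cp_xw^0_{x,a}+\gamma p_xu_{x,a}-o_{\mathbb P}(1).
$$
By superadditivity, the stopping statistic of subgroup $x$ is at least
$$\ell\,\big(1+\gamma p_xI(\theta_x,u_x)-o_{\mathbb P}(1)\big).$$
Meanwhile $\beta(t)/\ell\to1$ in probability. Since $\gamma$ is arbitrary, $T_3/\ell\to0$ in probability.

By (10) and $(\log y)^2\le y$ for $y\ge1$, the variables $T_3/\ell$ are bounded in $L^2$. They therefore tend to zero in mean. Hence $\mathbb E\tau=\mathbb E[T_1+m+T_3]=(C+o(1))\ell$. ∎

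### F. Proof of Theorem 6

**The instance.** Let $r=\lceil\sqrt K\,\rceil$. Take one subgroup for each distinct mean vector
$$re_a+je_b,\qquad a\ne b,\quad j\in\{0,\dots,r-1\},$$
and give them equal sizes. Then $M=K+K(K-1)(r-1)\le K^{5/2}$. Every subgroup has $H\le2$ and $\Delta_{\min}\ge1$, so (4) gives $C_0\le12M$.

Join $re_a+je_b$ to $re_a+(j+1)e_b$ for $j\le r-2$. Also join $re_a+(r-1)e_b$ to $re_b+(r-1)e_a$, and call these edges *crossing*. Neighbors differ by one in at most two coordinates. For any set $U$ of at least two arms, the set $X(U)$ of subgroups supported on $U$ is connected.

We use finitely many alternatives $\lambda$. A *swap* exchanges the mean vectors of two neighbors. A *nudge* changes one mean by $\pm1/K$. All of these are valid instances. Extend $\pi$ arbitrarily past $\tau$, and put
$$
A_\lambda(t)=\frac1{2M}\sum_{s\le t}\sum_{x,a}\pi_{x,a}(s)(\theta_{x,a}-\lambda_{x,a})^2,\qquad T=\Big\lfloor\frac{(K-2)M\ell}4\Big\rfloor.
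$$

**Change of measure.** Under $\nu$, the log-likelihood ratio of $\nu$ to $\lambda$ is $A_\lambda(t)$ plus a martingale whose increments have bounded conditional variance. By Doob's inequality, this martingale stays below $\ell/4$ up to time $T$ with probability $1-O(1/\ell)$.

Let $\sigma$ be a stopping time, and let $E$ be an event determined by time $\sigma$ with $\mathbb P_\lambda(E)\le M\delta$. Then
$$
\mathbb P_\nu\big(E,\ \sigma\le T,\ A_\lambda(\sigma)\le\ell/2\big)\le O(1/\ell)+e^{3\ell/4}M\delta\to0.
$$

We apply this in two ways. First, let $\sigma$ be the least $t<\tau$ with $\pi(t+1)\notin W_{\rm EF}(\lambda)$, and let $E=\{\sigma<\infty\}$. This is a stopping time because $\pi(t+1)$ is fixed by time $t$. Second, for a swap along a crossing edge, let $\sigma=\tau$ and let $E$ be the event that all selections are correct for $\nu$.

With probability tending to one under $\nu$, the following then hold together.

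1. All profiles up to $\tau$ are envy-free under $\nu$, and all selections are correct.
2. If $t\le\min\{\tau,T\}$ and $A_\lambda(t-1)\le\ell/2$, then $\pi(t)$ is envy-free under $\lambda$.
3. If $\tau\le T$, then $A_\lambda(\tau)>\ell/2$ for every crossing swap $\lambda$.

**Chaining.** On this event, we construct lotteries $y(1),y(2),\dots$ by induction. Put
$$U_t=\Big\{a:\sum_{s\le t}y_a(s)\le M\ell/4\Big\}.$$
These sets decrease in $t$, and $|U_t|\ge2$ for $t\le T$. We claim that, for $t\le\min\{\tau,T\}$, every subgroup in $X(U_t)$ was assigned $y(1),\dots,y(t)$ in the first $t$ rounds.

The claim is trivial for $t=0$. Assume it for $t-1$, and let $x,x'$ be neighbors in $X(U_{t-1})$. Their swap changes at most four means, each by one and each on an arm of $U_{t-1}$. So it has
$$A_\lambda(t-1)\le\frac1{2M}\cdot4\cdot\frac{M\ell}4=\frac\ell2.$$
Every nudge has $A_\lambda(t-1)\le T/(2MK^2)\le\ell/2$. Thus $\pi(t)$ is envy-free under $\nu$, under this swap and under every nudge.

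Let $D=\pi_x(t)-\pi_{x'}(t)$. Envy-freeness under $\nu$ gives $\langle D,\theta_x\rangle\ge0$. Under the swap, subgroup $x'$ has means $\theta_x$, which gives $\langle D,\theta_x\rangle\le0$. So $\langle D,\theta_x\rangle=0$. The nudges of row $x$ now give $\pm D_a\ge0$ for every $a$, so $D=0$.

By connectedness, all of $X(U_{t-1})$ receives one lottery in round $t$. Calling it $y(t)$ completes the induction.

If $\tau\le T$, then $X(U_\tau)$ contains a crossing edge. Its swap has $A_\lambda(\tau)\le\ell/2$, contradicting property 3. Hence $\mathbb P_\nu(\tau>T)\to1$, and
$$
\liminf_{\delta\to0}\frac{\mathbb E_\nu\tau}\ell\ge\frac{(K-2)M}4\ge\frac{K-2}{48}\,C_0.\qquad∎
$$
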